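# Tight Bounds for the 2-Facility Centdian Network Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $p$-facility centdian problem asks for $p$ points of a network that minimize $\lambda$ times the maximum distance to the users plus $1-\lambda$ times the total distance. For $p=2$, Pérez-Brito, Moreno-Pérez and Rodríguez-Martín (1998) gave a set of $O(m^2n^3)$ points that contains an optimal solution for every $\lambda$, and an $O(n^2)$ algorithm for trees. We determine how far these two results can be improved. For a given set of users, the smallest such set has $\Theta(mn^2)$ points in the worst case, and $\Theta(n^2)$ on trees. The lower bounds hold with unit weights for every fixed $p\ge2$, and the second one holds on paths. For a single $\lambda$, we find a 2-centdian of a tree with unit weights in $O(n)$ time. With nonnegative real weights in the median term the time is $O(n\log n)$. We prove that this is optimal for algebraic computation trees for every fixed $\lambda<1$, including the 2-median case.

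**Keywords:** Location, Centdian, Finite dominating set, Lower bound, Tree.

## 1. Introduction

A planner who locates a public service usually cares both about the total distance travelled by the users and about the distance travelled by the worst served one. The centdian of Halpern (1976) combines these criteria by means of a parameter $\lambda$. The right value of $\lambda$ is seldom known in advance, so Halpern (1978) generated the solutions for all values at once. For one facility on a network with $n$ vertices and $m$ edges, $O(mn)$ points are enough for this purpose.

Hooker, Garfinkel and Chen (1991) stated that vertices and local centers also suffice for several facilities. Pérez-Brito, Moreno-Pérez and Rodríguez-Martín (1998) refuted this. For two facilities they gave a dominating set, which depends on the users but not on $\lambda$, with $O(m^2n^3)$ points on a network and $O(n^4)$ on a tree. It was extended to more facilities and more general objectives by Pérez-Brito et al. (1997), Pérez-Brito and Moreno-Pérez (2000) and Kalcsics, Nickel and Puerto (2003). The closest lower bound that we know is due to Puerto and Rodríguez-Chía (2005). It excludes polynomial dominating sets for the general multifacility ordered median problem, and does not apply to the centdian.

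We prove that the smallest dominating set has worst-case size $\Theta(mn^2)$ on networks and $\Theta(n^2)$ on trees. The upper bounds follow readily from the fact, found by Pérez-Brito et al. (1998), that there are only that many candidates for the optimal radius. Our main contribution is a pair of examples showing that a constant fraction of this number is really needed, in a single instance with two facilities and unit weights.

Pérez-Brito et al. (1998) also gave an $O(n^2)$ algorithm for the 2-centdian of a tree, and we know of no faster one. Tamir, Pérez-Brito and Moreno-Pérez (1998) gave a polynomial algorithm for general $p$. Gavish and Sridhar (1995) solved the 2-median problem in $O(n\log n)$ time. Chan, Ku, Lu and Wang (2009) obtained the same time under one prescribed bound on the radius, and linear time when lengths and weights are polynomially bounded integers. In the centdian problem the radius has to be optimized as well. We solve it in linear time for unit weights and arbitrary lengths, and show that its complexity for real weights is $\Theta(n\log n)$.

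Section 2 fixes the notation. Section 3 contains the example on a path, and section 4 determines the size of the smallest dominating set. Section 5 gives the algorithm for trees and the lower bound on its time, and section 6 the conclusions. The appendix contains the details of the example for general networks.

## 2. Formulation of the problem.

Let $N=(V,E)$ be a connected undirected network with positive edge lengths $l(i,j)$. Let $P(N)$ be the set of its points, including the interior points of the edges, and let $d$ be the shortest path distance. The users form a set $U\subseteq V$ and have weights $w_u\ge0$. All weights equal 1 except in section 5. For $X=(x_1,\dots,x_p)\in P(N)^p$ put $d(X,u)=\min_h d(x_h,u)$ and

$$f_c(X)=\max_{u\in U}d(X,u),\qquad f_m(X)=\sum_{u\in U}w_u\,d(X,u).$$

The $p$-$\lambda$-centdian problem is to minimize $f_\lambda=\lambda f_c+(1-\lambda)f_m$. For $\lambda<1$ it is equivalent to minimizing

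$$F_\mu=\mu f_c+f_m,\qquad \mu=\lambda/(1-\lambda).$$

For given $N$, $U$ and $p$ we use three notions.

- A **dominating set** is a subset of $P(N)$ that contains, for every $\lambda\in[0,1]$, all the points of some optimal solution.
- The **value function** is the concave function $\lambda\mapsto\min_X f_\lambda(X)$.
- Values $\lambda_1,\dots,\lambda_s$ are **separated** if there are disjoint sets $Y_1,\dots,Y_s\subseteq P(N)$ such that every optimal solution for $\lambda_h$ meets $Y_h$ and none of the other sets.

If there are $s$ separated values, every dominating set has at least $s$ points. The value function then has at least $s$ linear pieces, because a solution that is optimal inside a piece is optimal on the whole closed piece.

## 3. The example on a path.

The example has three clusters of users. The facilities lie in the outer clusters, and the middle cluster determines the radius. The value of $\lambda$ fixes the distance between the facilities, and the fractional part of this distance fixes where the middle cluster is split.

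**Proposition 1.** *For every integer $q\ge1$ there is a path with $O(q)$ vertices, all of them users of unit weight, that has $\Omega(q^2)$ separated values for $p=2$.*

**Proof.** We give the vertices as points of the real line. Choose distinct numbers $\xi_k\in(0,1/100)$ and put $z_k=3k/2+\xi_k$, for $|k|\le q+1$. Let $\Delta=6q+20$ and let $\Lambda$ be large.

- The middle cluster has $n_0=6q+8$ points. They are the points $z_k\pm\frac12$ and, for $-q-1\le k\le q$, the points
$$\tfrac34(2k+1)-\xi_k-\xi_{k+1}+\xi_{k+1}^2-\xi_k^2 .$$
- The left cluster has the points $-\Lambda+x$ for $x=-q,\dots,q$, for $200q+\Delta$ values $x\in(-q-\frac12,-q)$ and for $200q$ values $x\in(q,q+\frac12)$.
- The right cluster has the points $\Lambda+y$ for $y=\pm\frac12,\dots,\pm(q-\frac12)$, for $200q$ values $y\in(-q-\frac12,-q)$ and for $200q+\Delta$ values $y\in(q,q+\frac12)$.

Put $\mu_0=2\Delta-n_0=6q+32$, and consider values $\mu$ with $|\mu-\mu_0|\le4q$. Each outer cluster has more than $4(\mu+n_0)$ users. The pair $(-\Lambda,\Lambda)$ costs $(\mu+n_0)\Lambda$ plus a quantity bounded independently of $\Lambda$. Hence, for large $\Lambda$, every optimal pair has the form $(-\Lambda+x,\Lambda+y)$ with $|x|,|y|\le\Lambda/3$. If a facility is outside the span of its cluster, moving it towards the cluster saves more than $4(\mu+n_0)$ per unit and loses at most $\mu+n_0$. Therefore $|x|,|y|\le q+\frac12$.

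Put $s=(y-x)/2$ and $z=(x+y)/2$. A middle user $u$ is at distance $\Lambda+s-|u-z|$ from the pair. Let $\delta(z)$ be the minimum, and $B(z)$ the sum, of $|u-z|$ over the middle users. Then $f_c=\Lambda+s-\delta(z)$.

Let $\psi(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part. Up to constants, the users at integers $x$ contribute $x^2+\psi(x)$ to $f_m$, and those at half-integers $y$ contribute $y^2+\psi(y+\frac12)$. The remaining outer users contribute at least $\Delta x-\Delta y$ plus a constant, with equality if $|x|,|y|\le q$. Put $J(z)=\psi(2z+\frac12)+2z^2-B(z)$. Since $x^2+y^2=2s^2+2z^2$,

$$F_\mu\ge \text{const}+\big[2s^2+(\mu-\mu_0)s\big]+\big[J(z)-\mu\delta(z)\big]+\big[\psi(x)+\psi(y+\tfrac12)-\psi(x+y+\tfrac12)\big],\tag{1}$$

with equality if $|x|,|y|\le q$. We minimize the three brackets separately.

The first bracket is minimal only at $s=(\mu_0-\mu)/4$.

For the second, note that $B(z)=6kz+b_k$ when $|z-z_k|\le\frac12$, for some constant $b_k$. The difference $b_k-b_{k+1}$ is twice the sum of the three middle points between $z_k$ and $z_{k+1}$, which is $\frac92(2k+1)+2\xi_{k+1}^2-2\xi_k^2$. Thus

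$$J(z_k)=\tfrac14-2\xi_k^2-\tfrac92k^2-b_k$$

does not depend on $k$. Between $z_k$ and $z_{k+1}$, both $4z$ and the slope of $B$ lie in $[6k,6k+7]$, so the slope of $J$ has absolute value at most 9. Let $\eta$ be the distance from $z$ to the nearest $z_k$. If $\eta\le\frac12$ then $\delta(z)=\frac12-\eta$. Otherwise $\delta(z)\le0.15$ and $\eta\le0.76$. In both cases $\delta(z)\le\frac12-\eta/3$. As $\mu>27$, the second bracket is minimal exactly at the points $z_k$.

With $a=\{x\}$ and $b=\{y+\frac12\}$, the third bracket equals $2ab$ if $a+b\le1$, and $2(1-a)(1-b)$ otherwise. It is minimal exactly when $x$ or $y+\frac12$ is an integer.

Now take integers $i,k$ with $|i|,|k|\le q/5$, and let $\mu=\mu_0-4(z_k-i)$. The pair given by $x=i$ and $y=2z_k-i$ minimizes all three brackets and gives equality in (1). So every optimal pair minimizes all three. It therefore has $x=z_{k'}-z_k+i$ and $y=z_{k'}+z_k-i$ for some $k'$. Here $2y$ is not an integer, so $x$ must be an integer. This forces $\xi_{k'}=\xi_k$, that is, $k'=k$.

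The optimal pair is thus unique, and its second point $\Lambda+3k-i+2\xi_k$ determines both $k$ and $i$. ◇

## 4. The smallest finite dominating set.

The upper bound rests on the canonical distances of Pérez-Brito et al. (1998). We include a proof that is valid for every $p$.

**Proposition 2.** *There is a family of $O(mn^2)$ solutions, and of $O(n^2)$ solutions on a tree, that includes an optimal one for every $\lambda$.*

**Proof.** Take an optimal solution for some $\lambda$. Fix an edge containing each facility $x_h$, and let $t_h$ be the position of $x_h$ on it. For each user $u$, fix its facility and the end of the edge through which it is served. On a tree, take the end nearer to $u$. The length $L_u$ of this route is an affine function of one variable $t_h$.

Minimize $\lambda r+(1-\lambda)\sum_uL_u$, subject to $L_u\le r$ and to each facility staying on its edge. This linear program has the same optimal value as the centdian problem. At an optimal vertex, $p+1$ independent constraints are tight, so two of them involve the same $t_h$. If $[i,j]$ is its edge, suitably oriented, then $r$ has one of the forms

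$$d(u,i),\qquad d(u,i)+l(i,j),\qquad \tfrac12\big(d(u,i)+l(i,j)+d(j,v)\big),\qquad u,v\in U .$$

There are $O(mn^2)$ such numbers. On a tree, $r$ is the distance or half the distance between two vertices. For each of these numbers $r$ that is feasible, choose one solution minimizing $f_m$ subject to $f_c\le r$. These solutions form the required family. ◇

**Theorem 1.** *Fix $p\ge2$ and let $n\le m\le n^2$. Among instances with unit weights, at most $n$ vertices and at most $m$ edges, the largest size of a smallest dominating set is $\Theta(mn^2)$. So is the largest number of linear pieces of the value function. Among trees both quantities are $\Theta(n^2)$, and this order is attained by paths with $U=V$.*

**Proof.** The upper bounds follow from proposition 2. For $p=2$, the lower bound for trees is proposition 1.

For networks, proposition 3 in the appendix starts from any bipartite graph with $q$ vertices on each side and $h\ge1$ edges. It produces an instance with $O(q)$ vertices, $h+O(q)$ edges and $hq^2$ separated values. Take $q$ to be a sufficiently small constant fraction of $n$, and $h=\min(q^2,\lfloor m/2\rfloor)$.

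In outline, the first facility is confined to the middle of one of the $h$ edges. The second has $q$ useful positions on each of $q$ further edges. Each of these $q^2$ positions leaves a different pair of farthest users to the first facility, which gives $hq^2$ different radii. Another $O(q)$ users adjust $f_m$ so that all the resulting points $(f_c,f_m)$ lie on a convex curve.

For $p>2$, attach a chain of $p-2$ new users, with very long edges, to a leaf of the example. For the finitely many values of $\lambda$ used, each new user takes a facility of its own, and the other two facilities solve the original problem. The values remain separated. ◇

## 5. The algorithm.

By theorem 1, any method that lists a dominating set of a tree needs $\Omega(n^2)$ time in the worst case. For one value of $\lambda$ this can be avoided. In this section $p=2$, the network is a tree $T$, and $W$ is the total weight. Arithmetic operations and comparisons on real numbers have unit cost.

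Like Pérez-Brito et al. (1998), we split $T$ at an edge and move each facility between the center and the median of its part. The gain comes from two facts. The two radii interact only when the edge is on a longest path. Along that path, the share of $\mu$ borne by each part varies almost monotonically.

Assume $|U|\ge2$, and repeatedly delete leaves that are not users. For a set $S$ of users, let $2R_S$ be the largest distance between two of them, and let $c_S$ be the midpoint of such a pair. It is well known (see Handler, 1973) that

$$\max_{u\in S}d(x,u)=R_S+d(x,c_S).$$

Let $v_0,\dots,v_L$ be a longest path, with length $2R$ and midpoint $c$. Deleting $[v_{k-1},v_k]$ splits the users into sets $S_k\ni v_0$ and $S'_k\ni v_L$. Primes always refer to the second set.

Write $R_k$ and $c_k$ for the radius and center of $S_k$. No branch hanging from $v_i$ is deeper than $d(v_0,v_i)$. It follows that $2R_k=\max_{u\in S_k}d(v_0,u)$, and that $c_k$ is on the longest path at distance $R_k$ from $v_0$. These points appear in order. So $c$ and all the $c_k$ and $c'_k$ can be inserted as vertices of weight zero in linear time. We keep the names $v_k$ for the original vertices.

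Put $M_S(x)=\sum_{u\in S}w_ud(x,u)$. For $r\ge R_k$ define

$$B_k(r)=\{x: d(x,u)\le r\text{ for all }u\in S_k\},\qquad g_k(r)=\min_{x\in B_k(r)}M_{S_k}(x).$$

If $\lambda=1$, the best of the pairs $(c_k,c'_k)$, measured by $\max(R_k,R'_k)$, is optimal. For $\lambda<1$ we proceed as follows.

**Algorithm 2CDL.**

**Step 1.** Add $\mu$ to the weight of $c$ and find a 2-median for these weights.

**Step 2.** With the original weights, find for $k=1,\dots,L$ a radius $r_k\ge\max(R_k,R'_k)$ that minimizes $\mu r+g_k(r)+g'_k(r)$. For the best $k$, take the points that attain $g_k(r_k)$ and $g'_k(r_k)$.

**Step 3.** Return the better of the two pairs.

**Theorem 2.** *A 2-$\lambda$-centdian of a tree with arbitrary positive lengths can be found in $O(n\log n)$ time for nonnegative real weights, and in $O(n+W)$ time for nonnegative integer weights. In particular, the time is $O(n)$ for unit weights.*

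**Proof.** *Correctness.* Every pair satisfies $f_c(X)\le R+d(X,c)$, with equality if one facility is nearest to both $v_0$ and $v_L$. If an optimal pair is of this kind, the pair of step 1 is therefore optimal.

Otherwise, assigning the users to their nearest facility in an optimal pair, with all ties given to the same facility, produces one of the partitions $(S_k,S'_k)$. The minimum in step 2 is then at most the optimal value of $F_\mu$. It is also at least the value of the pair found there, so that pair is optimal.

*Evaluation.* Suppose that an edge with an end $v$ splits the users into $S$ and $S'$, and that $x$ is on the side of $S$. Then

$$M_S(x)=M_U(x)-M_{S'}(v)-w(S')\,d(x,v).$$

Two traversals give $M_U$ at all vertices, and $M_{S'}(v)$ and $w(S')$ for all edges. Distances take constant time after linear preprocessing (Harel and Tarjan, 1984). So $M_S(x)$ takes constant time.

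*Step 1.* This step uses the known approach to the 2-median (see Gavish and Sridhar, 1995, and Chan et al., 2009). Root $T$ at a median $o$, and let $T_v$ be the subtree of $v$. For some $v\ne o$, a median of $T_v$ and a median of $T\setminus T_v$ form a 2-median. A heavy path always descends to the child with the heaviest subtree.

A median of $T_v$ is the last vertex $y$ with $w(T_y)>w(T_v)/2$ on the heavy path from $v$, or $v$ if there is none. It moves monotonically with $v$ along each heavy path, so all these medians take linear time.

A median of $T\setminus T_v$ is the last vertex $y$ with $w(T_y)>w(T\setminus T_v)/2$ on the heavy path of the heaviest branch of $o$ not containing $v$, or $o$ if there is none. Only two heavy paths occur here, so two merges find all these medians once the numbers $w(T_v)$ are sorted. Sorting takes $O(n\log n)$ time. For integer weights it takes $O(n+W)$, since each key is an integer in $[0,W]$ or $\mu$ plus such an integer.

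*The structure of step 2.* Seen from $c_k$, the edges that have more than half the weight of $S_k$ beyond them form a path $\Pi_k$ starting at $c_k$. Moving away from $c_k$, the function $M_{S_k}$ decreases on these edges and on no others. So $g_k(r)$ is attained on $\Pi_k$, at distance $r-R_k$ from $c_k$ or at the end of the path.

Let $\beta_k(r)$ be the largest weight of users of $S_k$ in a component of $T\setminus B_k(r)$, or zero if there is no component. The right derivative of $g_k$ is $-P_k$, where

$$P_k(r)=\max\{0,\;2\beta_k(r)-w(S_k)\}.$$

Set $P_k(r)=\infty$ for $r<R_k$. This function is nonincreasing, so we may take

$$r_k=\min\{r: P_k(r)+P'_k(r)\le\mu\}.$$

Define $e_k(\nu)=\min\{r:P_k(r)\le\nu\}$, with $e_k(\nu)=\infty$ for $\nu<0$.

The path $\Pi_k$ follows the longest path, and may then enter the heavy path of the heaviest branch hanging from one of its vertices. For $\nu\ge0$, the radius $e_k(\nu)$ corresponds to the far end of the last edge of $\Pi_k$ with weight more than $(w(S_k)+\nu)/2$ beyond it, or to $c_k$ if there is none. This vertex is found by a constant number of searches in fixed sorted lists: the cumulative weights along the longest path, and the subtree weights along one heavy path.

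A search takes $O(\log n)$ time. For integer weights it takes constant time with lookup tables. The tables have total size $O(n+W)$, because the branches are disjoint.

*Step 2 for real weights.* After these searches, the radii corresponding to the vertices of $\Pi_k$ and $\Pi'_k$ form two sorted lists with constant access time. One of them contains $r_k$. Take the middle surviving elements $r$ and $r'$ of the two lists. If $r=r'$, we can compare them with $r_k$ directly. If, say, $r<r'$, then $r_k>r$ when $P_k(r)+P'_k(r'-)>\mu$, and $r_k<r'$ otherwise. Here $P'_k(r'-)$ is the left limit.

Each test finds $r_k$ or halves a list. When one list is exhausted, its function has a known constant value near $r_k$, and a binary search in the other list gives $r_k$. Two more searches locate the facilities. The time is $O(\log n)$ for each $k$.

*Step 2 for integer weights.* Finite values of $P_k$ and $P'_k$ are integers with sum at most $W$, so we can replace $\mu$ by $\bar\mu=\min(\lfloor\mu\rfloor,W)$ in the formula for $r_k$. Let $\nu_k$ be the least integer $\nu\in[0,\bar\mu+1]$ with $e_k(\nu)\le e'_k(\bar\mu-\nu)$. Then

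$$r_k=\min_{\nu=0,\dots,\bar\mu}\max\{e_k(\nu),e'_k(\bar\mu-\nu)\}=\min\{e_k(\nu_k-1),\,e'_k(\bar\mu-\nu_k)\}.$$

We have $e_k(\nu_k)\le r_k\le e_k(\nu_k-1)$, and hence

$$g_k(r_k)=g_k(e_k(\nu_k))-\nu_k\,(r_k-e_k(\nu_k)).$$

The same holds for $g'_k$, with $\bar\mu+1-\nu_k$ in place of $\nu_k$. So each $k$ takes constant time once $\nu_k$ is known.

Let $\Delta_k=w(S_{k+1})-w(S_k)$. Since $S_k\subseteq S_{k+1}$ and $B_{k+1}(r)\subseteq B_k(r)$, we have $\beta_k(r)\le\beta_{k+1}(r)$ for $r\ge R_{k+1}$. Thus $P_k\le P_{k+1}+\Delta_k$, which gives $e_k(\nu+\Delta_k)\le e_{k+1}(\nu)$. By symmetry, $e'_{k+1}(\nu+\Delta_k)\le e'_k(\nu)$. For integers $0\le\nu<\nu_k-\Delta_k$ we obtain

$$e_{k+1}(\nu)\ge e_k(\nu+\Delta_k)>e'_k(\bar\mu-\nu-\Delta_k)\ge e'_{k+1}(\bar\mu-\nu).$$

Therefore $\nu_{k+1}\ge\nu_k-\Delta_k$. We find $\nu_1$ by counting upwards from 0, and $\nu_{k+1}$ by counting upwards from $\max(0,\nu_k-\Delta_k)$. The total number of tests is $O(L+\bar\mu+\sum_k\Delta_k)=O(n+W)$. ◇

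For real weights the logarithm cannot be removed. We use the theorem of Ben-Or (1983): an algebraic computation tree that decides membership in a subset of $\mathbb R^q$ with $C$ connected components has height at least $a\log C-bq$, for absolute constants $a,b>0$.

**Theorem 3.** *For every fixed $\lambda\in[0,1)$, an algebraic computation tree that solves the 2-$\lambda$-centdian problem on trees with nonnegative real weights has height $\Omega(n\log n)$.*

**Proof.** Let $t_1,\dots,t_q\in[1,q]$, and let $Q$ be a large constant depending on $q$ and $\mu$. Take a vertex $o=y_0$ of weight $10q$ and attach to it:

- a path $y_1,\dots,y_q$ with unit lengths and unit weights, except that $y_q$ has weight $9q+\mu+2\sum_it_i$;
- leaves $z_1,\dots,z_q$, where $z_i$ has weight $2t_i$ and its edge has length $h_i=(Q-t_i^2)/(2t_i)$;
- three leaves of weight zero, with edges of length $Q$.

All vertices are users, and all are within distance $Q$ of $o$. One of the three long edges contains no facility except possibly at $o$. Hence $f_c(X)=Q+d(X,o)$ for every pair $X$. The minimum of $F_\mu$ is thus $\mu Q$ plus the 2-median value obtained after adding $\mu$ to the weight of $o$. That value is attained at vertices (Hakimi, 1965), and a facility at a leaf of weight zero can be moved to $o$.

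Let $M(x)$ be the 1-median objective for the new weights, and let $W'$ be their sum. The weights give $M(y_j)-M(y_{j-1})=2j-1$, so $M(y_j)=M(o)+j^2$. Since $h_i>q$, the pair $(y_j,z_i)$ costs

$$M(o)+j^2-2t_i(h_i+j)=M(o)-Q+(j-t_i)^2 .$$

Two vertices of the path cost at least $M(o)-qW'$. Two leaves $z_i,z_{i'}$ cost at least

$$M(o)-2Q+10q\min_ih_i\ge M(o)+3Q-5q^2 .$$

For large $Q$ neither choice is optimal. Therefore

$$\min_XF_\mu(X)=\mu Q+M(o)-Q+\min_i\operatorname{dist}(t_i,\mathbb Z)^2 .$$

Building the instance, computing $M(o)$ and evaluating a solution take $O(q)$ operations. So an algorithm for the problem decides whether every $t_i$ is at distance at least $1/4$ from the integers. This subset of $[1,q]^q$ has $(q-1)^q$ components, and $n=2q+4$. ◇

For $\lambda=0$, this shows that the $O(n\log n)$ bound of Gavish and Sridhar (1995) for the weighted 2-median is optimal in the same model.

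## 6. Conclusions.

One facility needs only $O(mn)$ points to cover all values of $\lambda$. Two facilities can need $\Omega(mn^2)$, and any larger fixed number of facilities has the same worst-case order. Thus the canonical distances give the true number of different trade-offs, although the extreme points built from them give a much larger set than necessary.

On trees the problem for all values of $\lambda$ has quadratic size, even on a path, whereas one value is solved in linear time for unit weights. This also shows that theorem 1 does not bound the time for a single $\lambda$. We have not determined that time on general networks.

## 7. Appendix.

Here we construct the networks used in theorem 1.

**Proposition 3.** *Let $H$ be a bipartite graph with $q\ge2$ vertices on each side and $h\ge1$ edges. There is a network with $O(q)$ vertices, $h+O(q)$ edges and a set of users of unit weight that has $hq^2$ separated values for $p=2$.*

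**Proof.** We use a large number $K$ and a small number $\varepsilon\in(0,1]$, chosen in this order. In parts 1 to 3, $O(1)$ denotes a bound independent of both.

**1) The frame.** Let $A=\{a_1,\dots,a_q\}$ and $B=\{b_1,\dots,b_q\}$ be the sides of $H$. Add vertex sets $C=\{c_k\}$ and $D=\{d_k\}$ and edges $[c_k,d_k]$, for $q<k\le2q$. These edges and those of $H$ are the *main edges*. They have length $2K$.

A *standard pair* consists of a point $x_1$ on an edge $[a_\alpha,b_\beta]$, at distance $K+\tau$ from $a_\alpha$, and a point $x_2$ on an edge $[c_k,d_k]$, at distance $K+t$ from $d_k$. The *excess* of a user $u$ is $d(X,u)-3K$.

A *term* is an expression of one of the forms

$$\tau+g(\alpha),\qquad-\tau+g(\beta),\qquad-t+g(k),\qquad t+g(k),$$

where $g$ is any function. Its *hub* is a new vertex joined to every vertex of $A$, $B$, $C$ or $D$, respectively, by edges of length $K+g(\cdot)$. A user joined to the hubs of terms $P$ and $P'$ by edges of lengths $K+\gamma$ and $K+\gamma'$ has excess

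$$\min(P+\gamma,\;P'+\gamma'),$$

provided that $\tau,t=O(1)$ and $K$ is large. Indeed, these two expressions correspond to the routes that go from a facility to an end of its edge, then to a hub and then to the user. Every other route has length at least $4K-O(1)$. Users with a single term are obtained in the same way.

We may therefore specify users by their excesses. Each family below has its own one or two hubs, shared by its members. Only the vertices specified in this way are users.

**2) The users.** Put

$$\kappa=\frac1{100q^2},\qquad \sigma=-\kappa k+\kappa^2\alpha+\kappa^3\beta,\qquad \varphi(j)=8qj-\tfrac72j^2 .$$

The number $\sigma$ determines $(k,\alpha,\beta)$, and $-1/(50q)<\sigma<0$. Define $\rho_j=1$ for $j\ge q$, and

$$\rho_j-\rho_{j+1}=\frac{\varphi(j+1)-\varphi(j)}{j+\frac12}\qquad(0\le j<q).\tag{2}$$

The numerator is $8q-7(j+\frac12)>q$, so these differences exceed 1.

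*Guards.* There are four users, each with its own hub, with excesses $\tau-1$, $-\tau-1$, $1-t$ and $t-q$.

*Critical users.* For $i=0,\dots,3q-1$ there are users $u_i$ and $v_i$ with excesses

$$u_i:\ \min\big(\tau+2\varepsilon(\kappa^2\alpha-\kappa i),\ \ t-k+i+1\big),$$

$$v_i:\ \min\big(-\tau+2\varepsilon(\kappa^3\beta-\kappa i+\rho_i),\ \ -t+i+1\big).$$

*Ladders.* For each of the six pairs $(P,P')$ in the table there are $3q$ users, with excesses $\min(P-1,\,P'+i-\frac12)$ for $i=0,\dots,3q-1$.

The last column gives the total excess of each family when $\tau=\varepsilon=0$ and $t=j\in\{1,\dots,q\}$. It omits constants and summands that depend on only one of $\alpha,\beta,k$.

| Family | $P$ | $P'$ | Total excess |
|---|---|---|---|
| 1 | $\tau+(1-\kappa)\kappa^2\alpha$ | $-t$ | $-j^2/2-(1-\kappa)\kappa^2j\alpha$ |
| 2 | $-\tau+(1-\kappa)\kappa^3\beta$ | $-t$ | $-j^2/2-(1-\kappa)\kappa^3j\beta$ |
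| 3 | $\tau+\kappa^3\alpha$ | $-t-k$ | $-j^2/2-jk-\kappa^3(k+j)\alpha$ |
| 4 | $-\tau+\kappa^4\beta$ | $-t-k$ | $-j^2/2-jk-\kappa^4(k+j)\beta$ |
| 5 | $\tau$ | $t-k-\kappa k$ | $-j^2/2+jk+\kappa jk$ |
| 6 | $-\tau-\kappa^5\beta$ | $\tau-\alpha$ | $\kappa^5\alpha\beta$ |
| $u_i$ | | | $-j^2/2+jk-j/2$ |
| $v_i$ | | | $-j^2/2+j/2$ |

The last two rows come from the sums $-\binom{k-j}2$ and $-\binom j2$. The other rows come from the identity

$$\sum_{i=0}^{3q-1}\min\big(\theta,\;i+\tfrac12-y\big)=(3q-y)\theta-\tfrac12y^2,$$

valid for $|\theta|\le\frac12$ and integers $0\le y\le3q$. We use $\theta=P$ and $y=-P'$, except in row 5. There we first add $\kappa k$ to both arguments, and use $\theta=\kappa k$ and $y=k-j$.

The column adds up to

$$-\tfrac72j^2-j\sigma-\kappa^3k\alpha-\kappa^4k\beta+\kappa^5\alpha\beta .$$

The last three summands are exactly the mixed terms of $\sigma^2/2$. The guards contribute a constant.

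*Correctors.* Add $8q-1$ users with excess $t-q-1$, and three users with excesses $\tau+g_1(\alpha)$, $-\tau+g_2(\beta)$ and $t+g_3(k)$. Choose $g_1,g_2,g_3$ to cancel the omitted summands and to supply the three square terms of $\sigma^2/2$. Subtract constants from them so that their values are at most $-q-1$.

The network is connected and has $O(q)$ users and a constant number of hubs, so its size is as stated. Let $S(\alpha,\beta,k,t)$ be the total excess of all users when $\tau=\varepsilon=0$. It is concave in $t$, being a sum of minima of affine functions. For $j=1,\dots,q$ we have shown that

$$S(\alpha,\beta,k,j)=S_0+\varphi(j)-j\sigma+\tfrac12\sigma^2,\tag{3}$$

where $S_0$ is a constant.

**3) Pairs of small radius are standard.** Suppose $f_c(X)\le3K+1$. Each of the first two guards is at distance at least $8K-O(1)$ from each of the last two. So one facility serves the first two guards, and the other serves the last two.

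The paths between the first two guards that run through a hub, one main edge and a hub are shortest paths, of length $6K+O(1)$. All other paths between them have length at least $8K-O(1)$. A point within $3K+1$ of both guards is therefore within $O(1)$ of the midpoint of an edge of $H$. The same argument applies to the last two guards and the edges $[c_k,d_k]$.

Thus $X$ is standard, with $\tau,t=O(1)$. We now fix $K$ so large that all lengths are positive and the formulas for the excesses hold for all such pairs.

**4) The candidates.** There are $hq^2$ tuples $\omega=(\alpha,\beta,k,j)$ with $[a_\alpha,b_\beta]$ in $H$, $q<k\le2q$ and $1\le j\le q$. Let $X_\omega$ be the standard pair with $t=j$ and $\tau=\varepsilon\tau_\omega$, where

$$\tau_\omega=\rho_j+\kappa(k-2j)-\kappa^2\alpha+\kappa^3\beta .$$

For any standard pair on these two edges, the first arguments of the minima for $u_{k-j}$ and $v_j$ equal

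$$\varepsilon(\rho_j+\sigma)+(\tau-\varepsilon\tau_\omega)\quad\text{and}\quad\varepsilon(\rho_j+\sigma)-(\tau-\varepsilon\tau_\omega).\tag{4}$$

At $X_\omega$, critical users with larger indices have smaller first arguments, and those with smaller indices have nonpositive second arguments. For small $\varepsilon$, all other users have nonpositive excess. Since $\rho_j+\sigma>0$, we get $f_c(X_\omega)=3K+\varepsilon(\rho_j+\sigma)$.

Fix a tuple $\omega^*$, with values $j^*$ and $\sigma^*$. Put $\nu=j^*-\sigma^*$ and $\mu=\nu/\varepsilon$, and let $\Psi=F_\mu-3K(\mu+|U|)$. By (3), as $\varepsilon\to0$ the value $\Psi(X_\omega)$ tends to

$$\Phi(\omega)=S_0+\big[\nu\rho_j+\varphi(j)\big]+\big[(\nu-j)\sigma+\tfrac12\sigma^2\big].$$

By (2), the first bracket changes by $(\rho_j-\rho_{j+1})(j+\frac12-\nu)$ when $j$ is replaced by $j+1$. Since $|\nu-j^*|<\frac14$, its value at any $j\ne j^*$ exceeds its value at $j^*$ by at least $\frac14$. The second bracket always has absolute value less than $\frac18$. For $j=j^*$ it equals $\frac12(\sigma-\sigma^*)^2-\frac12(\sigma^*)^2$. Hence $\omega^*$ is the unique minimizer of $\Phi$.

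**5) Every optimal pair is close to the candidate.** Take any sequence $\varepsilon\to0$, and for each $\varepsilon$ an optimal pair $X$ for $\mu=\nu/\varepsilon$. Then

$$\Psi(X)\le\Phi(\omega^*)+o(1).\tag{5}$$

Since $f_m\ge0$, this gives $f_c(X)\le3K+O(\varepsilon)$. By part 3, $X$ is standard. The last two guards give $1-O(\varepsilon)\le t\le q+O(\varepsilon)$. The second arguments for $u_{3q-1}$ and $v_{3q-1}$ then exceed 1. So their first arguments are at most $O(\varepsilon)$, and $\tau=O(\varepsilon)$.

Pass to a subsequence on which $\alpha,\beta,k$ are constant and $t\to t_0\in[1,q]$. By concavity, one of the integers $j\in\{\lfloor t_0\rfloor,\lceil t_0\rceil\}$ satisfies $S(\alpha,\beta,k,j)\le S(\alpha,\beta,k,t_0)$. Put $\omega=(\alpha,\beta,k,j)$.

The second arguments for $u_{k-j}$ and $v_j$ tend to the positive numbers $1+t_0-j$ and $1+j-t_0$. So the excesses of these two users are eventually given by (4), and

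$$\Psi(X)\ge\Phi(\omega)+\nu\,|\tau/\varepsilon-\tau_\omega|-o(1).$$

Comparing with (5), we obtain $\omega=\omega^*$ and $\tau/\varepsilon\to\tau_{\omega^*}$.

The original sequence was arbitrary. Hence, for all sufficiently small $\varepsilon$, every optimal pair for this $\mu$ is standard and has $x_1$ in the interval

$$Y_{\omega^*}=\{x_1\in[a_{\alpha^*},b_{\beta^*}]:\ |\tau/\varepsilon-\tau_{\omega^*}|<\kappa/2\}.$$

There are finitely many tuples, so one $\varepsilon$ works for all of them.

Finally, consider two tuples with the same edge of $H$. If they have the same $j$, their numbers $\tau_\omega$ differ by at least $\kappa$. If they have different $j$, these numbers differ by more than $1-3q\kappa>\kappa$. The $hq^2$ intervals $Y_\omega$ are therefore disjoint, and $x_2$ lies in none of them. The corresponding values of $\lambda$ are separated. ◇
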